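# A SHORT CONVERGENCE PROOF FOR FD-S-MFG: A DISTANCE-TO-GRAPH APPROACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the finite-time guarantee of FD-S-MFG, a Hessian-free algorithm proposed by Anonymous (2026) for bi-level optimization over a mean-field-type game. The main difficulty in its analysis is that an auxiliary variable must follow a target that moves randomly. We measure the tracking error by the distance from the iterate to the *graph* of the target map. This set is fixed, so the analysis reduces to expanding a square at a nearest point. We obtain the full bound $\mathcal O(\epsilon_{\rm MFG}(K+1)^{1/5})+\widetilde{\mathcal O}((K+1)^{-2/5})$ for the same algorithm and step sizes. The proof is self-contained, introduces no auxiliary recursion, and never differentiates the target map.

## 1 INTRODUCTION

Anonymous (2026) casts diversity-aware alignment of language models as a bi-level problem whose lower level is a mean-field-type game. The main theorem of that paper is a convergence rate for the algorithm FD-S-MFG. The algorithm updates a control variable $\omega_k$ together with a variable $u_k$, which estimates the solution $U(\omega_k)$ of a linear system. Both updates are noisy, and their step sizes have the same order.

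The usual measure of progress for $u_k$ is $\|u_k-U(\omega_k)\|^2$. Its recursion contains the random displacement $U(\omega_{k+1})-U(\omega_k)$, and bounding this term by its norm loses too much. The original proof, like that of Shen & Chen (2022), expands $U$ to first order, which requires a Lipschitz Jacobian. In related settings, Huang et al. (2024) and Chandak (2025) avoid that requirement by comparing the iterates with auxiliary sequences.

We instead use

$$\Phi(\omega,u)\triangleq\frac12\min_{y}\Big\{\|u-U(y)\|^2+\kappa\|\omega-y\|^2\Big\},\tag{1}$$

which is half the squared distance to the graph of $U$ in a weighted norm. A minimizer $y$ for the current iterate is also a candidate for the next one, so the displacement of the target never appears. For a large constant $\kappa$, the point $y$ is so close to $\omega$ that the update of $u$ still contracts toward $U(y)$.

Our contributions are listed below. Appendix A discusses earlier work.

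**Main Contributions**

- We prove the main theorem of Anonymous (2026) from a single one-step inequality and three calculus lemmas, all proved in full. The original argument uses two propositions and ten lemmas.
- We need only one condition on the step-size constants, and it is implied by the original conditions.
- We use only Lipschitz continuity of $U$. This also closes a gap, since the assumptions of the theorem do not make $U$ differentiable (Appendix B).

## 2 Formulation

We recall the setting of Anonymous (2026). Fix finite state and action spaces $\mathcal S,\mathcal A$, a transition kernel $\mathcal P$, an initial distribution $\rho$, a discount $\gamma\in(0,1)$, and a weight $\tau>0$. The reward $r_\omega(s,a\mid\pi')\in[0,1]$ is indexed by $\omega\in\mathbb R^d$ and a reference policy $\pi'$. For a policy $\pi$, define

$$\begin{aligned}
V^{\omega,\pi,\pi'}(s)&\triangleq\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\big(r_\omega(s_t,a_t\mid\pi')-\tau\log\pi(a_t\mid s_t)\big)\,\Big|\,s_0=s\Big],\\
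A^{\omega,\pi,\pi'}(s,a)&\triangleq r_\omega(s,a\mid\pi')-\tau\log\pi(a\mid s)+\gamma\sum_{s'}\mathcal P(s'\mid s,a)V^{\omega,\pi,\pi'}(s')-V^{\omega,\pi,\pi'}(s).
\end{aligned}$$

Set $J_\omega(\pi,\pi')\triangleq\sum_s\rho(s)V^{\omega,\pi,\pi'}(s)$ and $d^\pi_\rho(s)\triangleq(1-\gamma)\sum_t\gamma^t\,\mathbb P_\pi(s_t=s\mid s_0\sim\rho)$. Given $f(\omega,\pi)=\mathbb E_{\xi\sim\mu}[f(\omega,\pi,\xi)]$, the problem is

$$\min_\omega\ F(\omega)\triangleq f(\omega,\pi^\star(\omega))\qquad\text{s.t.}\quad\pi^\star(\omega)\in\operatorname*{argmax}_\pi J_\omega(\pi,\pi^\star(\omega)).$$

Policies have the softmax form $\pi_\theta(a\mid s)\propto\exp(\theta_{s,a})$. As in the original formulation, the equilibrium $\pi^\star(\omega)$ is unique and equals $\pi_{\theta^\star(\omega)}$, where $\theta^\star(\omega)$ is normalized to lie in a fixed translate of

$$\mathcal T\triangleq\Big\{x\in\mathbb R^{|\mathcal S||\mathcal A|}:\ \sum_a x_{s,a}=0\text{ for every }s\Big\}.$$

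Let $\Pi$ be the orthogonal projection onto $\mathcal T$. Since $\pi_\theta=\pi_{\Pi\theta}$, the $\theta$-gradient of any function of $\pi_\theta$ lies in $\mathcal T$.

Throughout, the problem has a finite value, $\inf F>-\infty$. The original theorem uses this tacitly, and the bound fails without it (Appendix B).

## 3 The Algorithm

Write $J(\omega,\theta,\theta')=J_\omega(\pi_\theta,\pi_{\theta'})$, and let $\nabla_1,\nabla_2$ denote gradients in $\theta,\theta'$. Set

$$G\triangleq\nabla_\omega J,\qquad H\triangleq\nabla_1J+\nabla_2J.$$

Let $B(\omega)$ and $M(\omega)$ be the Jacobians $\partial_\theta G$ and $\partial_\theta H$, taken with $\theta'$ fixed and evaluated at $(\omega,\theta^\star(\omega),\theta^\star(\omega))$. In the notation of Anonymous (2026), $B=\nabla^2_{\omega,1}J_\omega$ and $M=\nabla^2_{1,1}J_\omega+\nabla^2_{2,1}J_\omega$. The invariance of the softmax gives $B=B\Pi$ and $M=\Pi M\Pi$.

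**Assumption 1** *For some $\lambda>0$, we have $\langle x,M(\omega)x\rangle\le-\lambda\|x\|^2$ for all $\omega$ and all $x\in\mathcal T$.*

The original assumption is written without the restriction to $\mathcal T$. Our version is weaker, and the restriction is needed because $M$ vanishes on $\mathcal T^\perp$. Writing $M^{-1}$ for the inverse on $\mathcal T$, we define the target map

$$U(\omega)\triangleq M(\omega)^{-1}\nabla_\theta f(\omega,\pi_{\theta^\star(\omega)})\in\mathcal T.$$

**Lemma 1 (Hypergradient)** *Under Assumption 1 and Assumptions 2–3 below,*

$$\nabla F(\omega)=\nabla_\omega f(\omega,\pi_{\theta^\star(\omega)})-B(\omega)U(\omega).\tag{2}$$

*The maps $B,M,U,\nabla F$ are bounded and Lipschitz, and $\|U\|\le L_f/\lambda$.*

FD-S-MFG descends along (2) with $u_k$ in place of $U(\omega_k)$. It estimates the products $Bu_k$ and $Mu_k$ by central differences.

---

**Algorithm 1** FD-S-MFG (Anonymous, 2026)

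Start from any $\omega_0\in\mathbb R^d$ and $u_0\in\mathbb R^{|\mathcal S||\mathcal A|}$. For $k=0,1,2,\dots$:

1. Obtain $\theta_k$ from an oracle, with $\|\theta_k-\theta^\star(\omega_k)\|^2\le\epsilon_{\rm MFG}$. Put $\theta_k^\pm=\theta_k\pm\varepsilon_ku_k$, $\pi_k=\pi_{\theta_k}$, and $\pi_k^\pm=\pi_{\theta_k^\pm}$.
2. Obtain $A_k^\pm$ from an oracle, with entries bounded in absolute value by a fixed constant $B_V$ and with $\|A_k^\pm-A^{\omega_k,\pi_k^\pm,\pi_k}\|^2\le\epsilon_{\rm MFG}$.
3. Draw fresh samples $s_k^\pm\sim d_\rho^{\pi_k^\pm}$, $a_k^\pm\sim\pi_k^\pm(\cdot\mid s_k^\pm)$, and $\xi_k\sim\mu$. Form

$$\begin{aligned}
\hat G_k&=\frac1{2(1-\gamma)\varepsilon_k}\sum_\pm\pm\nabla_\omega r_{\omega_k}(s_k^\pm,a_k^\pm\mid\pi_{\theta_k}),\\
\hat H_k&=\frac1{2(1-\gamma)\varepsilon_k}\sum_\pm\pm\Big[A_k^\pm(s_k^\pm,a_k^\pm)\nabla_\theta\log\pi_{\theta_k^\pm}(a_k^\pm\mid s_k^\pm)+\nabla_\theta r_{\omega_k}(s_k^\pm,a_k^\pm\mid\pi_{\theta_k})\Big].
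\end{aligned}$$

4. With $\hat D_k=\nabla_\omega f(\omega_k,\pi_{\theta_k},\xi_k)-\hat G_k$ and $\hat Z_k=\hat H_k-\nabla_\theta f(\omega_k,\pi_{\theta_k},\xi_k)$, set

$$\omega_{k+1}=\omega_k-\alpha_k\hat D_k,\qquad u_{k+1}=\mathrm{Proj}_{\|\cdot\|\le L_f/\lambda}\big(u_k+\eta_k\hat Z_k\big).$$

---

## 4 Finite-Time Analysis

The remaining two assumptions are those of Anonymous (2026).

**Assumption 2** *The function $f$ is differentiable. The stochastic gradients $\nabla_\omega f(\omega,\pi_\theta,\xi)$ and $\nabla_\theta f(\omega,\pi_\theta,\xi)$ are unbiased. For each $\xi$, they are bounded in norm by $L_f$ and are $L_f$-Lipschitz in each of $\omega$ and $\theta$.*

**Assumption 3** *For each $(s,a)$, the reward $r_\omega(s,a\mid\pi')$ and its gradients in $\omega$ and $\pi'$ are $L_r$-Lipschitz in each of $\omega$ and $\pi'$.*

By Lemma 1, we can fix positive constants $L_B,L_M,L_U$ such that $\|B\|\le L_B$, $\|M\|\le L_M$, and $U$ is $L_U$-Lipschitz.

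**Theorem 1** *Let Assumptions 1–3 hold. Run Algorithm 1 with*

$$\alpha_k=\frac{c_\alpha}{(k+1)^{3/5}},\qquad\eta_k=\frac{c_\eta}{(k+1)^{3/5}},\qquad\varepsilon_k=\frac{c_\varepsilon}{(k+1)^{1/10}},$$

*where $c_\alpha,c_\eta,c_\varepsilon>0$ and*

$$6L_BL_U\,c_\alpha<\lambda\,c_\eta.\tag{3}$$

*Then there is a constant $C$, independent of $K$ and $\epsilon_{\rm MFG}$, such that for all $K\ge0$,*

$$\min_{k\le K}\mathbb E\big[\|\nabla F(\omega_k)\|^2\big]\le C\,\epsilon_{\rm MFG}(K+1)^{1/5}+C\,\frac{\log(K+2)}{(K+1)^{2/5}}.$$

This is the bound in Theorem 1 of Anonymous (2026). Every choice of step sizes allowed there satisfies (3), as we check in Appendix B. In particular, precision $\epsilon$ is reached with $K=\widetilde{\mathcal O}(\epsilon^{-5/2})$ and $\epsilon_{\rm MFG}=\widetilde\Theta(\epsilon^{3/2})$.

Our proof removes three parts of the original one. First, the motion of the target is never estimated, so the seven-term expansion of the tracking error and its separate cross-term lemma disappear. Second, no estimate on $\nabla U$ is needed. Third, $U$ is defined only at equilibria, so no spectral projection is needed to extend it to other policies.

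# Appendix

## A Related Work

Our argument draws on two lines of work.

**Coupled Stochastic Approximation.** Chen et al. (2021), Shen & Chen (2022), and Dagréou et al. (2022) handle step sizes of equal order by using smoothness of the target map. The proof of Anonymous (2026) is of this type.

Huang et al. (2024) showed that Lipschitz continuity of the target suffices, and theirs is the closest result in this respect. They compare the tracking variable with a recursion in which the main variable is frozen at its final value, and then control a weighted sum of displacements over the whole past. Chandak (2025) treats contractive problems by subtracting an averaged noise sequence from the slow iterate. Both works concern unprojected updates with martingale-difference noise, so their theorems do not directly cover Algorithm 1. In our proof, the two-line estimate (6) takes the place of these auxiliary sequences.

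Other works use different algorithms. Chen et al. (2023) add a moving average. Pan & Yang (2026) analyze a projected finite-difference method for strongly convex lower levels, with minibatches that grow with the required accuracy.

**Distances and Envelopes as Lyapunov Functions.** Bounding the next distance to a set by reusing the current nearest point is the device behind the approachability theorem of Blackwell (1956). Davis & Drusvyatskiy (2019) use the Moreau envelope of a weakly convex objective in the same way, and (1) is a Moreau envelope of the tracking error in the variable $\omega$. Chen et al. (2020) and Chandak et al. (2025) use envelopes in stochastic approximation to smooth a non-Euclidean norm. Attraction to the graph of the target map is also the classical asymptotic picture (Borkar, 1997).

Our contribution is to use (1) and (6) to remove the moving target from the finite-time analysis, a use we have not seen before. The supporting lemmas are standard in substance. They combine implicit differentiation (Ghadimi & Wang, 2018), the policy gradient theorem (Sutton et al., 1999), and the central-difference estimate, and they have counterparts in Anonymous (2026).

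## B Hypotheses in Anonymous (2026)

This appendix compares the two statements. It is not used in the proof.

**Step sizes.** One of the conditions in Appendix F of that paper is $c_\alpha/c_\eta\le\lambda/(8\sqrt3L_DL_u)$. There $L_u$ is a Lipschitz constant of $U$, and $L_D$ is a Lipschitz constant in $u$ of the mean update direction of $\omega$, uniformly over $\varepsilon\in(0,1]$. Letting $\varepsilon\to0$ gives $\|B\|\le L_D$. We may therefore take $L_B=L_D$ and $L_U=L_u$, and (3) follows from $6<8\sqrt3$.

**Lower boundedness and smoothness.** Take one state, two actions, $d=1$, and $r\equiv0$. The equilibrium is the uniform policy, and $M=-\lambda I$ on $\mathcal T$ with $\lambda=\tau/(2(1-\gamma))$. Let $f(\omega,\pi)=\psi(\omega+\pi(1)-\tfrac12)$, where $\psi'$ is bounded and Lipschitz. Then Assumptions 1–3 hold, and

$$F=\psi,\qquad U(\omega)=-\frac{\psi'(\omega)}{4\lambda}\,(1,-1).$$

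For $\psi(t)=t$ we get $\nabla F\equiv1$, so no convergence bound can hold without $\inf F>-\infty$. The original proof uses this condition when it discards the telescoped values of $F$ in its Eq. (38).

For the Huber function, $\psi'(t)=\max\{-1,\min\{t,1\}\}$, the objective is bounded below but $U$ is not differentiable at $\pm1$. The Lipschitz Jacobian asserted in Lemma 9 of that paper, and used in its Lemma 10, therefore requires an additional hypothesis. Our proof covers this example.

## C Notations and Supporting Lemmas

- $\mathbb E_k$ denotes expectation given everything that precedes step 3 of iteration $k$, including the oracle answers $\theta_k$ and $A_k^\pm$.
- $\mathcal O(x)$ denotes a scalar or vector of norm at most $Cx$, where $C$ is deterministic and independent of $k$, $K$, and $\epsilon_{\rm MFG}$. For example, $\alpha_k=\mathcal O(\eta_k)$, $\eta_k=\mathcal O(\alpha_k)$, and $\varepsilon_k=\mathcal O(1)$. The projection gives $u_k=\mathcal O(1)$.
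- A map is *regular* if it is bounded and Lipschitz. Sums and products of regular maps are regular, and so is a regular map evaluated along a Lipschitz one.
- The tracking error and the bias level are

$$e_k\triangleq\Pi u_k-U(\omega_k),\qquad\delta_k\triangleq\varepsilon_k^2+\frac{\sqrt{\epsilon_{\rm MFG}}}{\varepsilon_k}.$$

The next two lemmas hold under the conditions of Theorem 1. All lemmas are proved in Appendix F, and their logical order is 2, 1, 3.

**Lemma 2** *Let $\nabla$ denote the gradient in $(\omega,\theta,\theta')$. Then $\nabla J$ and its $\theta$-derivatives of every order are regular in $(\omega,\theta,\theta')$. The gradients $\nabla\log\pi_\theta(a\mid s)$ and $\nabla r_\omega(s,a\mid\pi_{\theta'})$ are bounded, and*

$$\nabla J=\frac1{1-\gamma}\,\mathbb E_{s\sim d_\rho^{\pi_\theta},\,a\sim\pi_\theta(\cdot\mid s)}\Big[A^{\omega,\pi_\theta,\pi_{\theta'}}(s,a)\nabla\log\pi_\theta(a\mid s)+\nabla r_\omega(s,a\mid\pi_{\theta'})\Big].\tag{4}$$

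**Lemma 3** *The directions $\hat D_k$ and $\hat Z_k$ are $\mathcal O(1/\varepsilon_k)$. Moreover, $\mathbb E_k[\hat Z_k]\in\mathcal T$, and*

$$\mathbb E_k[\hat D_k]=\nabla F(\omega_k)-B(\omega_k)e_k+\mathcal O(\delta_k),\qquad\mathbb E_k[\hat Z_k]=M(\omega_k)e_k+\mathcal O(\delta_k).$$

## D Proof of Theorem 1

By (3), we can fix the constant $\kappa$ in (1) so large that

$$\nu\triangleq\lambda-6L_BL_U\frac{c_\alpha}{c_\eta}-\frac{2L_ML_U^2}{\kappa}>0.\tag{5}$$

The minimum in (1) is attained, because the function of $y\in\mathbb R^d$ is continuous and coercive. Define

$$W_k\triangleq2L_U\big(F(\omega_k)-\inf F\big)+L_B\,\Phi(\omega_k,u_k)\ \ge0.$$

The theorem follows from the next inequality, which is proved in Appendix E.

**Proposition 1** *Under the conditions of Theorem 1, for every $k\ge0$,*

$$\mathbb E_k[W_{k+1}]\le W_k-\frac{L_U\alpha_k}2\|\nabla F(\omega_k)\|^2+\mathcal O\Big(\eta_k\delta_k^2+\frac{\eta_k^2}{\varepsilon_k^2}\Big).$$

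For our step sizes, $\eta_k\varepsilon_k^4$ and $\eta_k^2/\varepsilon_k^2$ are $\mathcal O((k+1)^{-1})$, while $\eta_k/\varepsilon_k^2=\mathcal O((k+1)^{-2/5})$. Taking expectations, summing, and using $W_{K+1}\ge0$, we obtain

$$\frac{L_U}2\sum_{k=0}^K\alpha_k\,\mathbb E\big[\|\nabla F(\omega_k)\|^2\big]\le W_0+\mathcal O\Big(\log(K+2)+\epsilon_{\rm MFG}(K+1)^{3/5}\Big).$$

Dividing by $\sum_{k\le K}\alpha_k\ge c_\alpha(K+1)^{2/5}$ completes the proof. ■

## E Proof of Proposition 1

Fix the history on which $\mathbb E_k$ conditions, and drop the index $k$. Let $y$ attain the minimum in $\Phi(\omega,u)$, and put

$$g=\nabla F(\omega),\qquad v=\Pi u-U(y),\qquad w=\kappa(\omega-y).$$

**Locating the nearest point.** Compare $y$ with the candidate $\omega$ in (1). Since $U$ takes values in $\mathcal T$, the component of $u$ orthogonal to $\mathcal T$ cancels. Using $\|e-v\|\le L_U\|\omega-y\|$, we get

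$$\begin{gathered}
\kappa\|\omega-y\|^2\le\|e\|^2-\|v\|^2\le2\langle e,e-v\rangle\le2L_U\|e\|\,\|\omega-y\|,\\
\text{hence}\qquad\|v\|\le\|e\|,\qquad\|w\|\le2L_U\|e\|,\qquad\|v-e\|\le\frac{2L_U^2}\kappa\|e\|.
\end{gathered}\tag{6}$$

By Assumption 1, it follows that

$$\langle v,M(\omega)e\rangle\le-\Big(\lambda-\frac{2L_ML_U^2}\kappa\Big)\|e\|^2.\tag{7}$$

**Taking one step.** Use the same $y$ as a candidate in $\Phi(\omega_{k+1},u_{k+1})$. The point $U(y)$ lies in the ball of radius $L_f/\lambda$, so projecting onto that ball does not increase the distance to $U(y)$. By the first two claims of Lemma 3,

$$\begin{aligned}
\mathbb E_k[\Phi(\omega_{k+1},u_{k+1})]&\le\tfrac12\,\mathbb E_k\Big[\|u-U(y)+\eta\hat Z\|^2+\kappa\|\omega-y-\alpha\hat D\|^2\Big]\\
&=\Phi(\omega,u)+\eta\langle v,\mathbb E_k\hat Z\rangle-\alpha\langle w,\mathbb E_k\hat D\rangle+\mathcal O(\eta^2/\varepsilon^2).
\end{aligned}$$

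Write $R=\eta\delta(\|e\|+\|g\|)+\eta^2/\varepsilon^2$. Substituting the means from Lemma 3 and applying (6) and (7) gives

$$\mathbb E_k[\Phi(\omega_{k+1},u_{k+1})]-\Phi(\omega,u)\le-\eta\Big(\lambda-\frac{2L_ML_U^2}\kappa\Big)\|e\|^2+2\alpha L_U\|e\|\big(\|g\|+L_B\|e\|\big)+\mathcal O(R).\tag{8}$$

Since $\nabla F$ is Lipschitz, $F(\omega_{k+1})=F(\omega)-\alpha\langle g,\hat D\rangle+\mathcal O(\alpha^2/\varepsilon^2)$. Lemma 3 then gives

$$\mathbb E_k[F(\omega_{k+1})]-F(\omega)\le-\alpha\|g\|^2+\alpha L_B\|g\|\|e\|+\mathcal O(R).\tag{9}$$

**Combining the bounds.** Add $L_B$ times (8) to $2L_U$ times (9). The cross terms total $4\alpha L_UL_B\|g\|\|e\|$, which is at most $\alpha L_U(\|g\|^2+4L_B^2\|e\|^2)$. By (5),

$$\mathbb E_k[W_{k+1}]-W_k\le-\alpha L_U\|g\|^2-\eta L_B\nu\|e\|^2+\mathcal O(R).$$

By Young's inequality, the last term is at most $\frac12\alpha L_U\|g\|^2+\eta L_B\nu\|e\|^2+\mathcal O(\eta\delta^2+\eta^2/\varepsilon^2)$. ■

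## F Proof of Lemmas

### F.1 Proof of Lemma 2

Let $P_\pi$ be the state transition matrix under $\pi$, and let $N_\pi=(I-\gamma P_\pi)^{-1}$. Its entries lie in $[0,1/(1-\gamma)]$. We have $d_\rho^\pi=(1-\gamma)\rho^\top N_\pi$ and

$$J_\omega(\pi,\pi')=\sum_{s,a}(\rho^\top N_\pi)_s\,\pi(a\mid s)\big(r_\omega(s,a\mid\pi')-\tau\log\pi(a\mid s)\big).\tag{10}$$

Consider the polynomials in the entries of $\pi_\theta$, $\pi_\theta\log\pi_\theta$, and $N_{\pi_\theta}$. Each is a bounded function of $\theta$. This class is closed under $\partial=\partial/\partial\theta_{\bar s,\bar a}$. Indeed, it contains

$$\partial\log\pi_\theta(a\mid s)=\mathbf 1\{s=\bar s\}\big(\mathbf 1\{a=\bar a\}-\pi_\theta(\bar a\mid s)\big),$$

and we have

$$\partial\pi=\pi\,\partial\log\pi,\qquad\partial(\pi\log\pi)=(\pi+\pi\log\pi)\,\partial\log\pi,\qquad\partial N_\pi=\gamma N_\pi(\partial P_\pi)N_\pi.$$

Thus (10) has the form

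$$J(\omega,\theta,\theta')=q_0(\theta)+\sum_{s,a}q_{s,a}(\theta)\,r_\omega(s,a\mid\pi_{\theta'}),\tag{11}$$

where the functions $q$ and all their derivatives are bounded. By Assumption 3 and the chain rule, $r_\omega(s,a\mid\pi_{\theta'})$ and its gradient are regular in $(\omega,\theta')$. The claims on regularity and boundedness follow.

For (4), differentiate the Bellman equation

$$V(s)=\sum_a\pi_\theta(a\mid s)\Big[r-\tau\log\pi_\theta(a\mid s)+\gamma\sum_{s'}\mathcal P(s'\mid s,a)V(s')\Big].$$

The bracket equals $A(s,a)+V(s)$, so

$$\nabla V(s)=\sum_a\pi_\theta(a\mid s)\Big[\big(A(s,a)+V(s)-\tau\big)\nabla\log\pi_\theta(a\mid s)+\nabla r\Big]+\gamma\sum_{s'}P_{\pi_\theta}(s,s')\nabla V(s').$$

The term $V(s)-\tau$ drops out because $\sum_a\nabla\pi_\theta(a\mid s)=0$. Solving this linear system with $N_{\pi_\theta}$ and averaging over $\rho$ gives (4). ■

### F.2 Proof of Lemma 1

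By (10), with $0\log0=0$, the function $J_\omega(\pi,\pi')$ is jointly continuous in $(\omega,\pi,\pi')$. Hence, if $\omega_n\to\omega$, every limit point of $\pi^\star(\omega_n)$ is an equilibrium for $\omega$. Uniqueness and compactness of the set of policies make $\pi^\star$ continuous. Its normalized logarithm $\theta^\star$ is then continuous too.

The parameter $\theta^\star(\omega)$ solves $\nabla_1J(\omega,\theta,\theta)=0$. By (11), the left side is a $C^1$ map into $\mathcal T$, whose Jacobians in $\omega$ and $\theta$ at the solution are $B^\top$ and $M^\top$. By Assumption 1, $M$ is invertible on $\mathcal T$ with $\|M^{-1}\|\le1/\lambda$. Since $\theta^\star$ is continuous, it agrees locally with the solution given by the implicit function theorem. Therefore

$$\partial_\omega\theta^\star=-(BM^{-1})^\top,$$

and the chain rule gives (2).

By Lemma 2, $B$ is bounded, so $\theta^\star$ is Lipschitz. Lemma 2 and Assumption 2 now show that $B$, $M$, and both partial gradients of $f$ at $(\omega,\pi_{\theta^\star(\omega)})$ are regular in $\omega$. So is $M^{-1}$, because $M_1^{-1}-M_2^{-1}=M_1^{-1}(M_2-M_1)M_2^{-1}$. Hence $U$ and $\nabla F$ are regular. Finally, $\|U\|\le\|M^{-1}\|L_f\le L_f/\lambda$. ■

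### F.3 Proof of Lemma 3

The summands in $\hat G_k$ and $\hat H_k$ are bounded, by Lemma 2 and the bound on $A_k^\pm$. Together with Assumption 2, this gives $\hat D_k,\hat Z_k=\mathcal O(1/\varepsilon_k)$. The mean $\mathbb E_k[\hat Z_k]$ is a linear combination of $\theta$-gradients of functions of $\pi_\theta$, so it lies in $\mathcal T$.

Replacing $A_k^\pm$ by the true advantages changes $\hat H_k$ by $\mathcal O(\sqrt{\epsilon_{\rm MFG}}/\varepsilon_k)$. Hence (4) gives the first line of

$$\begin{aligned}
\mathbb E_k[\hat H_k]&=\frac{H(\omega_k,\theta_k+\varepsilon_ku_k,\theta_k)-H(\omega_k,\theta_k-\varepsilon_ku_k,\theta_k)}{2\varepsilon_k}+\mathcal O(\delta_k)\\
&=\partial_\theta H(\omega_k,\theta_k,\theta_k)\,u_k+\mathcal O(\delta_k)\\
&=M(\omega_k)u_k+\mathcal O(\delta_k).
\end{aligned}$$

The second line is Taylor's formula. Its error is $\mathcal O(\varepsilon_k^2)$, because the second-order terms cancel and $\partial_\theta^3H$ and $u_k$ are bounded. The third line uses the Lipschitz continuity of $\partial_\theta H$ and $\|\theta_k-\theta^\star(\omega_k)\|\le\sqrt{\epsilon_{\rm MFG}}=\mathcal O(\delta_k)$.

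The same computation with $G$ in place of $H$ gives $\mathbb E_k[\hat G_k]=B(\omega_k)u_k+\mathcal O(\delta_k)$. By Assumption 2, replacing $\theta_k$ by $\theta^\star(\omega_k)$ in the gradients of $f$ also costs $\mathcal O(\delta_k)$. With all coefficients evaluated at $(\omega_k,\theta^\star(\omega_k))$, we thus have

$$\mathbb E_k[\hat D_k]=\nabla_\omega f-Bu_k+\mathcal O(\delta_k),\qquad\mathbb E_k[\hat Z_k]=Mu_k-\nabla_\theta f+\mathcal O(\delta_k).$$

Substituting $\nabla_\omega f=\nabla F+BU$ and $\nabla_\theta f=MU$, and using $B=B\Pi$ and $M=M\Pi$, gives the claim. ■
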